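\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\pf}{\par\smallskip\textbf{Proof.}\ }
\newcommand{\eop}{\hfill$\square$\par}

\begin{document}

\begin{center}
{\Large\bf An almost-linear extended Moore--Bellman--Ford algorithm\\[3pt]
for bilaterally order-preserving path functionals}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the general single-source shortest path problem, in which paths are valued by a functional rather than by a sum of weights. For conservative order-preserving functionals on a graph with $n$ vertices and $m$ roads, the extended Moore--Bellman--Ford algorithm takes $O(mn)$ evaluations. Firstly, we single out the \emph{bilaterally order-preserving} functionals, for which the outcome ($<$, $=$ or $>$) of comparing two subpaths with the same ends depends neither on what precedes them nor on what follows them. Secondly, we give a Las Vegas algorithm that, for every such functional, finds a shortest path tree or reports that a negative cycle exists in $m\,2^{O(\sqrt{\log n\log\log n})}$ expected operations. It only concatenates paths, which may contain cycles, and compares paths with the same ends. Thirdly, we show that $\Omega(n^3)$ evaluations are needed on complete graphs if the surrounding path may turn a strict inequality into a tie. Finally, we give applications. In particular, the almost-linear bound recently proved for real weights holds, as a count of multiplications and comparisons, over every linearly ordered cancellative monoid, commutative or not.
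\end{abstract}

\section{Introduction}

Two algorithms underlie most work on shortest paths: Dijkstra's \cite{Dij} for nonnegative weights, and the $O(mn)$ algorithm of Moore, Bellman and Ford \cite{Moo,Bel,For} for weights without negative cycles. Neither depends much on arithmetic. Carr\'e \cite{Car} (1971) and Gondran and Minoux \cite{GM} (2008) developed such methods over abstract path algebras. Cheng \cite{Che} (2017) dispensed with edge weights altogether. In Cheng's general single-source shortest path problem (GSSSP), a functional $f$ gives a value to each path from the source. The extended Moore--Bellman--Ford algorithm (EMBFA) of that paper solves the problem with $O(mn)$ evaluations when $f$ is conservative and order-preserving.

For sums of weights, the bound $O(mn)$ has since been beaten by a wide margin. Bernstein et al.\ \cite{BNW} (2022) obtained near-linear time for integers. For real weights, Fineman \cite{Fin} (2024) obtained $\widetilde O(mn^{8/9})$, which was improved by Huang et al.\ \cite{HJQ} (2025) and by Quanrud and Tajkhorshid \cite{QT} (2025). Li et al.\ \cite{LLRZ} (2026) introduced a shortcutting method. Khanna and Song \cite{KS} (2026) and Li et al.\ \cite{LLZ} (2026) then reached $n^{2+o(1)}$, and Hair et al.\ \cite{HLLZ} (2026) reached $m^{1+o(1)}$. This line of work rests on the reweighting $w(u,v)+\phi(u)-\phi(v)$ of Johnson \cite{Joh} (1977). A path functional provides no edge weights to subtract from and no sign to test.

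Much less is known when only paths can be compared, in the spirit of Karger et al.\ \cite{KKP} (1993). Cohen-Addad et al.\ \cite[Theorem E.10]{CA} (2025) find a shortest $s$--$t$ path with $O(n^3)$ comparisons of $s$--$t$ walks. The all-pairs algorithm of \cite{PRR} (2026) handles negative weights by a Moore--Bellman--Ford stage with $O(mn)$ comparisons. Eppstein \cite{Epp} (2023) and Atalig et al.\ \cite{Ata} (2024) proved $\Omega(n^3)$ lower bounds for algorithms that keep one tentative path per vertex and improve it by relaxations, under restrictions on the queries allowed.

It is therefore natural to ask whether the almost-linear bound is a fact about real numbers or, like the classical algorithms, a fact about order. We show that order suffices, provided it is strictly preserved at both ends of a path. For every such functional, GSSSP can be solved with $m^{1+o(1)}$ concatenations and comparisons of paths in expectation (Theorem 1). No commutativity, no inverses and no comparison of paths with different ends are needed. To our knowledge, no bound polynomially below $mn$ was known in this generality. If strictness is dropped, $\Omega(n^3)$ evaluations are necessary (Theorem 2).

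Several ingredients are borrowed. Sampling to limit the number of vertices lying between two others is due to Fineman \cite{Fin}. Recursion on a sample of the negative edges appears in \cite{QT,KS,LLZ}, shortcuts that end where a path ceases to be negative in \cite{LLRZ}, and potentials represented by paths in \cite{PRR}. Two steps let us do without arithmetic: a relaxation process that ignores the best few candidates at each vertex (Lemma 1), and a two-copy network built from its outcome (Lemma 2). For real weights the $m^{1+o(1)}$ bound belongs to \cite{HLLZ}, and we claim no priority for steps that may parallel theirs in that case. Our proofs are self-contained.

Section 2 fixes the model and the basic searches. Section 3 states the problem and the main theorem. Section 4 describes the algorithms and Section 5 analyses them. Section 6 gives applications, and Section 7 concludes.

\section{Preliminaries}

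\subsection{Conceptual framework}

(1) Let $G$ be a simple directed graph with $n$ vertices and $m$ directed edges, which we call \emph{roads} as in \cite{Che}. Every vertex is reachable from the source $s$. A \emph{path} may repeat vertices, and each vertex has an empty path. We write $PQ$ for $P$ followed by $Q$. A \emph{path functional} $f$ maps the paths starting at $s$ into a linearly ordered set, for instance $\mathbb R$.

\smallskip\noindent
(2) A path is stored as a road, an empty path, or a pair of pointers to the two stored paths of which it is the concatenation. An \emph{operation} is a concatenation, an evaluation of $f$ on a stored path, a comparison of two values of $f$, or an ordinary step on words of $O(\log n)$ bits. Logarithms are binary. We assume that $n$ exceeds a suitable constant.

\subsection{Basic definitions}

Following \cite{Che}, $f$ is \emph{conservative} if $f(AC)\ge f(A)$ whenever $C$ is a closed path at the end of $A$. For paths $P,P'$ from $s$ to a common vertex and a road $e$ leaving it, $f$ is \emph{semi-order-preserving} (SOP) if $f(P)\le f(P')$ always implies $f(Pe)\le f(P'e)$. It is \emph{order-preserving} (OP) if, in addition, strict inequalities stay strict.

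\head{Definition 1} The functional $f$ is \emph{bilaterally order-preserving} (BOP) if, for any two paths $Q,Q'$ from $u$ to $v$, the outcome ($<$, $=$ or $>$) of comparing $f(AQB)$ with $f(AQ'B)$ is the same for all paths $A$ from $s$ to $u$ and all paths $B$ from $v$.

\medskip
Taking $u=s$ shows that BOP implies OP. Except in Theorem 2, $f$ is BOP from now on. We write $Q<Q'$ or $Q\le Q'$ according to the common outcome. It is found with two evaluations, using a fixed path from $s$ to $u$. Whenever the concatenations are defined,
\begin{equation}\label{bop}
Q\le Q'\iff AQB\le AQ'B .
\end{equation}
Paths that tie are thus interchangeable, and minima and equalities are understood up to ties. The functional is conservative exactly when no closed path is less than the empty path. The symbol $\infty$ exceeds every path and absorbs concatenation.

Fix a strong component of $G$ and a vertex $o$ in it. For each vertex $v$ of the component, fix a path from $o$ to $v$ and a path $O_v$ from $v$ to $o$. The next definitions refer to this component.

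\head{Definition 2} A \emph{network} $H$ is a finite directed graph in which each node $x$ lies over a vertex $\pi(x)$ and each arc $a=(x,y)$ carries a path from $\pi(x)$ to $\pi(y)$, also written $a$. A walk in $H$ stands for the concatenation of the paths of its arcs. The \emph{size} of $H$ is its number of nodes and arcs.

A \emph{labelling} $L$ gives each node $x$ either $\infty$ or a path $L_x$ ending at $\pi(x)$, all these paths having the same start. It is \emph{feasible} if $L_y\le L_xa$ for every arc $a=(x,y)$. A \emph{potential} is a feasible labelling by paths from $o$, with no label $\infty$. A network supplied with a potential is \emph{calibrated}.

\medskip
If $\Phi$ is a potential and $C$ is a closed walk at $x$, then $\Phi_x\le\Phi_xC$. By (\ref{bop}), $C$ is at least the empty path. So a calibrated network has a least walk $\dist_H(x,y)$ from $x$ to $y$, taken to be $\infty$ if there is no walk. The \emph{closure} of $L$ is the labelling $y\mapsto\min_xL_x\dist_H(x,y)$. It is feasible and at most $L$.

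\head{Definition 3} An \emph{instance} $(H,T)$ consists of a calibrated network $H$ and a set $T$ of further arcs, called \emph{links}. A link $t$ goes from a node $t^-$ to a node $t^+$ and carries an empty path. The $2|T|$ ends are distinct, no arc of $H$ leaves any $t^-$, and no arc of $H$ enters any $t^+$. The potential of $H$ need not be feasible on the links.

\head{Definition 4} Let $U\subseteq T$. A \emph{route} of $q\ge0$ steps over $U$ is a sequence $r_0,\dots,r_q$ of members of $U$. Its weight is
\[
\dist_H(r_0^+,r_1^-)\cdots\dist_H(r_{q-1}^+,r_q^-),
\]
which is the empty path if $q=0$. Let $D_\lambda(r,t)$ be the least weight of a route over $U$ from $r$ to $t$ with at most $\lambda$ steps. A \emph{$(U,\lambda)$-emulator} is a calibrated network $E$ with nodes $\inn(t),\out(t)$ over $\pi(t^-)$ for each $t\in U$, such that
\[
\dist_E(\inn(r),\out(t))\le D_\lambda(r,t)\qquad(r,t\in U).
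\]

\subsection{Basic propositions}

\head{Proposition 1} Let $H$ be a network of size $N$ with potential $\Phi$.

(i) The closure of a labelling, together with a forest of walks attaining it, can be found in $O(N\log N)$ operations.

(ii) Let sources $r$ be given, with distinct start nodes $x_r$ and paths $F_r$ from $o$ to $\pi(x_r)$. Call $F_r\dist_H(x_r,x)$ the \emph{offer} of $r$ at $x$. In $O(KN\log(KN))$ operations we can \emph{list} at each node at most $K$ sources with finite offers, together with their exact distances, so that the following holds. If $r$ has a finite offer at $x$ and is not listed there, then $K$ sources are listed at $x$, all with offers at most that of $r$.

(iii) Given a node $y$ and a path $P$ from $o$ to $\pi(y)$, we can find all nodes $x$ with $\Phi_x\dist_H(x,y)<P$, and their distances to $y$. This costs $O(\log N)$ operations for $y$, for each node found, and for each arc entering such a node.

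\pf Dijkstra's argument needs two facts. Extending a candidate by an arc must not decrease its key, and the order of two candidates at one node must agree with that of their keys and of their extensions. For the keys below, the second fact follows from (\ref{bop}). All keys in one search have the same ends, so they can be compared.

First search backwards. A candidate at $x$ is a path $W$ from $\pi(x)$ to a fixed vertex, and its key is $\Phi_xW$. For an arc $a=(x',x)$ we have $\Phi_{x'}aW\ge\Phi_xW$, as required. Starting with the empty path at $y$ and stopping at the first key that is at least $P$ gives (iii). Starting instead with $O_{\pi(x)}$ at every node $x$ gives paths $B_x$ from $\pi(x)$ to $o$ with $B_x\le aB_y$ for every arc $a=(x,y)$.

Now search forwards, giving a candidate $P$ at $x$ the key $PB_x$. Since $PaB_y\ge PB_x$, this gives (i).

For (ii), keep triples $(r,x,W)$ in a heap, where $W$ is a walk from $x_r$ to $x$ and the key is $F_rWB_x$. An extracted triple is discarded if $r$ is already listed at $x$ or if $x$ is full, that is, has $K$ entries. Otherwise it is listed and extended along all arcs leaving $x$. Keys are extracted in nondecreasing order.

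We claim that for every walk $W$ from $x_r$ to $x$, once all keys up to $F_rWB_x$ have been extracted, either $x$ is full or $r$ is listed at $x$ with a walk at most $W$. This is clear for the empty walk. Suppose it holds for $W$, and let $a=(x,y)$. If $r$ is so listed, its extension proves the claim for $Wa$. If $x$ is full, then $K$ distinct sources send triples to $y$ with keys at most $F_rWaB_y$, and $y$ is full once these have been extracted. Applying the claim to a least walk gives both the exactness of the listed distances and the property of the unlisted sources. \eop

\head{Proposition 2} Suppose a network of size $N$ consists of disjoint calibrated blocks in a given order, together with arcs from earlier blocks to later ones. Then it can be calibrated in $O(N\log N)$ operations. A single node may serve as a block.

\pf Treat the blocks in order. Lower the potential of the current block wherever an arc from an earlier block gives a smaller label, and take the closure within the block. For a single node, start from the fixed path from $o$. \eop

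\head{Proposition 3} Let $(H,T)$ be an instance, let $U\subseteq T$, and let $L$ be a labelling from $o$ without $\infty$. Let $\mathrm{Relax}(L,U,q)$ assign to each node $y$ the minimum of $L_xW$ over all nodes $x$ and all walks $W$ from $x$ to $y$ in $H\cup U$ with at most $q$ links. It can be computed with $q+1$ closures in $H$. If $f$ is conservative and $q\ge|U|$, it is a potential of $H\cup U$.

\pf Alternate closures in $H$ with relaxations of all links of $U$, as in Dinitz and Itzhak \cite{DI}. If $f$ is conservative, deleting closed subwalks never increases a walk. So for $q\ge|U|$ the result is the minimum over all walks, which is feasible. \eop

\section{Problem}

\head{Definition 5} The problem GSSSP asks, for each vertex $v$, for a path from $s$ to $v$ of least value under $f$. A \emph{shortest path tree} is a spanning arborescence rooted at $s$ whose paths from $s$ all have least value.

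\head{Theorem 1} There is a randomized algorithm that, for every BOP functional $f$, returns a shortest path tree if $f$ is conservative and otherwise reports that $f$ is not conservative. Its answer is always correct, and its expected number of operations is
\[
m\cdot2^{O(\sqrt{\log n\,\log\log n})}.
\]
It uses $f$ only to compare paths with the same ends.

\head{Remark 1} If $f$ can be evaluated on any path in time $M(n)$, as is assumed in \cite{Che}, then for BOP functionals the time $O(mn)M(n)$ of EMBFA becomes $m^{1+o(1)}M(n)$. The paths evaluated may contain cycles and may have far more than $n$ roads. When the cost of an evaluation grows with the path, Theorem 1 bounds only the number of operations.

\section{Algorithms}

Fix the parameters
\[
\beta=\bigl\lceil2^{\sqrt{\log n\log\log n}}\bigr\rceil,\qquad
h=\Bigl\lceil\frac{\log n}{\log\beta}\Bigr\rceil,\qquad
b=\beta^2,\qquad K=b^3,\qquad\Delta=b^5 .
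\]
They stay the same in all recursive calls. Since $n$ is large, we have $\beta\ge2\ln(2n^2)$, $h\le b$ and $5\log b+1\le b$. For the current instance $(H,T)$, let $\Phi$ be the potential of $H$, let $\nu$ and $\mu$ be its numbers of nodes and arcs, and let $k=|T|$. We shall always have $k\le n$.

A \emph{price vector} $F$ on $U\subseteq T$ gives each $t\in U$ a path $F_t$ from $o$ to $\pi(t^-)$. For a given $\lambda$, a pair $(r,t)\in U^2$ is \emph{violated} if $F_rD_\lambda(r,t)<F_t$. We call $F$ \emph{$\lambda$-sparse on $U$} if each $t$ is the second member of fewer than $K$ violated pairs and each $r$ is the first member of at most $\Delta$.

The aim is to calibrate $H\cup T$. An emulator for $\lambda/2$ steps yields $\lambda$-sparse prices, through a recursive call with few links. These prices yield an emulator for $\lambda$ steps. Each emulator is built afresh from $H$, so the size does not compound as $\lambda$ doubles. Once $\lambda>\Delta$, a few rounds of relaxation deal with almost all links.

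Both subroutines use the \emph{layered network} $H[U,\lambda]$. It consists of $\lambda$ copies of $H$, with nodes $(x,j)$ for $0\le j<\lambda$, and a node $t^\circ$ for each $t\in U$. For each $t\in U$ it has empty arcs
\[
(t^-,j)\to(t^+,j+1)\ \ (j<\lambda-1),\qquad (t^-,j)\to t^\circ\ \ (j<\lambda),\qquad (t^+,0)\to t^\circ .
\]
We calibrate it by Proposition 2. Each $r\in U$ is a source with start node $(r^+,0)$, and its distance to $(x,j)$ is written $d_j(r,x)$. Its distance to $t^\circ$ is $D_\lambda(r,t)$.

\head{Sparse Price Algorithm} (SPA)

\textbf{Input:} $U\subseteq T$, an even $\lambda$, and a $(U,\lambda/2)$-emulator $E$.

\textbf{Output:} a subset of $U$ and a price vector on it.

\textbf{Process:}
\begin{enumerate}
\item Let $S$ be the set obtained by $\lfloor k/\beta\rfloor$ independent uniform draws from $U$.
\item Take copies $E_1,\dots,E_{4h}$ of $E$, joined by empty arcs $\out_i(t)\to\inn_{i+1}(t)$ for $t\in U$. For each $r\in S$ create a link $\hat r$ with two new ends, and add empty arcs $\out_{4h}(r)\to\hat r^-$ and $\hat r^+\to\inn_1(r)$. Call the network $\hat H$ and the set of new links $\hat S$. Calibrate $\hat H$ by Proposition 2.
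\item Obtain a potential of $\hat H\cup\hat S$ from $\mathrm{CA}(\hat H,\hat S)$, described below. For each $t\in U$, replace the label of $\inn_{2h+1}(t)$ by its minimum with $\Phi_{t^-}$. Take the closure in $\hat H\cup\hat S$, and let $F^0_t$ be the resulting label of $\inn_{2h+1}(t)$.
\item For $i=1,\dots,h$ and each $t\in U$, put
\[
F^i_t=\min\bigl\{F^{i-1}_t,\ \text{the $(ib^2)$-th smallest of the offers }F^{i-1}_rD_\lambda(r,t),\ r\in U\bigr\}.
\]
Missing offers count as $\infty$. Since $ib^2\le K$, each round is one use of Proposition 1(ii) in $H[U,\lambda]$.
\item If $F^h_t<F^{h-1}_t$ for some $t$, return to step 1. Otherwise put $F=F^h$, read the violated pairs from the last lists, and delete from $U$ every $r$ that is the first member of more than $\Delta$ of them. Output the remaining set and $F$.
\end{enumerate}

For the next algorithm, call a path $P$ from $o$ to $\pi(x)$ \emph{safe at $x$} if
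\[
P\,\dist_H(x,t^-)\ge F_t\qquad\text{for all }t\in U.
\]
A link $t$ for which this fails is a \emph{witness}. If $P$ is safe at $x$, then so is every $P'\ge P$, and $Pa$ is safe at $y$ for every arc $a=(x,y)$ of $H$.

\head{Emulator Construction Algorithm} (ECA)

\textbf{Input:} $U\subseteq T$, $\lambda\le\Delta$, and a price vector $F$ that is $\lambda$-sparse on $U$.

\textbf{Output:} a $(U,\lambda)$-emulator.

\textbf{Process:}
\begin{enumerate}
\item Compute the lists of Proposition 1(ii) in $H[U,\lambda]$, and from them $\Lambda_x=\min_{r,j}F_rd_j(r,x)$. The labelling $\Lambda$ is feasible on $H$. Ignore from now on the nodes with $\Lambda_x=\infty$ and their arcs, so that $\Lambda$ is a potential.
\item For each $t\in U$ whose node $t^-$ remains, apply Proposition 1(iii) with potential $\Lambda$, node $t^-$ and path $F_t$. This gives the sets
\[
R(x)=\{t\in U:\Lambda_x\dist_H(x,t^-)<F_t\}
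\]
and the corresponding distances. Every witness for a path $P\ge\Lambda_x$ lies in $R(x)$. All safety tests below concern such paths.
\item Create nodes $\inn(t),\out(t)$ for $t\in U$, and two copies $\lo(x),\hi(x)$ of each node $x$. Add the following arcs.
\begin{enumerate}
\item[(a)] For each arc $a=(x,y)$: arcs $\lo(x)\to\lo(y)$ and $\hi(x)\to\hi(y)$, and also $\lo(x)\to\hi(y)$ if $\Lambda_xa$ is safe at $y$. They carry $a$.
\item[(b)] For each $r$ listed at $(x,j)$: an arc $\inn(r)\to\lo(x)$, and also $\inn(r)\to\hi(x)$ if $F_rd_j(r,x)$ is safe at $x$. They carry $d_j(r,x)$.
\item[(c)] For each $r$ listed at $(x,j)$ and each arc $a=(x,y)$: an arc $\inn(r)\to\hi(y)$ carrying $d_j(r,x)a$, provided that $F_rd_j(r,x)$ is unsafe at $x$, $\Lambda_xa$ is unsafe at $y$, and $F_rd_j(r,x)a$ is safe at $y$. Of parallel arcs of this kind, keep only a least one.
\item[(d)] For each $t\in U$: empty arcs $\hi(t^-)\to\inn(t)$, $\lo(t^-)\to\out(t)$ and $\inn(t)\to\out(t)$.
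\end{enumerate}
\item Label $\inn(t)$ with $F_t$, $\lo(x)$ with $\Lambda_x$, and $\out(t)$ with $\min\{F_t,\Lambda_{t^-}\}$. Give each node $\hi(y)$ the least label delivered by an arc from an $\inn$ node or a $\lo$ node, and take the closure in the $\hi$ copy of $H$. Delete the nodes still labelled $\infty$, and output the labelled network.
\end{enumerate}

\head{Calibration Algorithm} (CA)

\textbf{Input:} an instance $(H,T)$.

\textbf{Output:} a potential of $H\cup T$. If a feasibility check fails, the whole computation stops and reports that $f$ is not conservative.

\textbf{Process:}
\begin{enumerate}
\item If $k\le b$, compute $\mathrm{Relax}(\Phi,T,k)$, check that it is feasible on $H\cup T$, and return it.
\item Put $U\leftarrow T$ and $\lambda\leftarrow1$. Let $E$ be $H$ with new nodes $\inn(t),\out(t)$ and empty arcs $\inn(t)\to t^+$, $t^-\to\out(t)$ and $\inn(t)\to\out(t)$ for $t\in U$. Calibrated by Proposition 2, this is a $(U,1)$-emulator.
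\item Put $\lambda\leftarrow2\lambda$ and $(U,F)\leftarrow\mathrm{SPA}(U,\lambda,E)$. If $\lambda\le\Delta$, put $E\leftarrow\mathrm{ECA}(U,\lambda,F)$ and repeat this step.
\item Let $L=\Phi$, except that $L_{r^+}=\min\{\Phi_{r^+},F_r\}$ for $r\in U$. Compute $\mathrm{Relax}(L,U,\Delta)$ and check that it is feasible on $H\cup U$.
\item With this potential, return $\mathrm{CA}(H\cup U,\,T\setminus U)$.
\end{enumerate}

\head{Fast Extended Moore--Bellman--Ford Algorithm} (FEMBFA)

\textbf{Input:} $G$, $s$ and a BOP functional $f$.

\textbf{Output:} a shortest path tree, or the report that $f$ is not conservative.

\textbf{Process:}
\begin{enumerate}
\item For each strong component, form an instance with a link $v^-\to v^+$ for each vertex $v$ and an arc $u^+\to v^-$ carrying each road $(u,v)$ of the component. Without its links the network is acyclic, so Proposition 2 calibrates it. Run CA. The labels of the nodes $v^+$ form a potential of the component.
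\item Give $s$ the empty path and treat the components in topological order. In each, start from the labels delivered by roads from earlier components, and take the closure by Proposition 1(i). Output the last road of each nonempty final path.
\end{enumerate}

\section{Analysis of algorithms}

Lemmas 1 and 2 do not assume that $f$ is conservative.

\head{Lemma 1} Let $k>b$ and $U\ne\emptyset$. Each attempt of SPA returns to step 1 with probability at most $1/2$, whatever happened before it. When SPA ends, it has deleted at most $k/b^2$ links, $F$ is $\lambda$-sparse on the remaining set, and $F_t\le\Phi_{t^-}$ for all $t$ in that set.

\pf For $u,t\in U$, order the links $r\in U$ by $D_{h\lambda}(u,r)D_{h\lambda}(r,t)$, breaking ties in a fixed way. This order does not depend on $S$. Call $S$ \emph{good} if, for every pair $(u,t)$, it contains one of the first $\min\{b,|U|\}$ links. There are at least $k/(2\beta)$ draws, and each succeeds for a given pair with probability at least $b/k$. So $S$ fails to be good with probability at most $k^2e^{-\beta/2}\le1/2$. Suppose that $S$ is good and that the recursive call returns.

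A route of at most $h\lambda$ steps splits into $2h$ routes of at most $\lambda/2$ steps. For $r\in S$, follow $E_{2h+1},\dots,E_{4h}$, then the link $\hat r$, then $E_1,\dots,E_{2h}$. Feasibility gives
\begin{equation}\label{sample}
F^0_t\le F^0_u\,D_{h\lambda}(u,r)\,D_{h\lambda}(r,t)\qquad(u,t\in U).
\end{equation}
By (\ref{bop}), inequality (\ref{sample}) also holds for every link that comes after $r$ in the order for $(u,t)$. Hence each set
\[
X(u,t)=\{r\in U:F^0_u\,D_{h\lambda}(u,r)\,D_{h\lambda}(r,t)<F^0_t\}
\]
has fewer than $b$ members.

Say that $t$ \emph{drops} in round $i$ if $F^i_t<F^{i-1}_t$. We claim that there are then at least $b^{2i}$ sequences $(r_0,\dots,r_{i-1})$ with
\begin{equation}\label{seq}
F^0_{r_0}D_\lambda(r_0,r_1)\cdots D_\lambda(r_{i-1},t)\le F^i_t .
\end{equation}
Indeed, at least $ib^2$ links $r$ satisfy
\begin{equation}\label{offer}
F^{i-1}_rD_\lambda(r,t)\le F^i_t<F^{i-1}_t .
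\end{equation}
For $i=1$ this is the claim. For $i\ge2$, the definition of $F^{i-1}_t$ shows that fewer than $(i-1)b^2$ links satisfy $F^{i-2}_rD_\lambda(r,t)<F^{i-1}_t$. So at least $b^2$ of the links in (\ref{offer}) dropped in round $i-1$. Each has $b^{2(i-1)}$ sequences by induction, and appending the link itself to them proves the claim.

Suppose some $t$ drops in round $h$. For each sequence in (\ref{seq}) the left side is less than $F^0_t$, so $r_1,\dots,r_{h-1}$ all lie in $X(r_0,t)$. There are thus at most $kb^{h-1}$ sequences. Since $k\le n\le b^h$, this is less than $b^{2h}$, a contradiction. So a good sample causes no restart.

When SPA ends, whether or not $S$ was good, we have $F^h=F^{h-1}$. Each $t$ is then the second member of fewer than $hb^2\le K$ violated pairs, and their first members are all listed at $t^\circ$. At most $kK/\Delta=k/b^2$ links are deleted. Shrinking $U$ can only increase $D_\lambda$, so $F$ is $\lambda$-sparse on the remaining set. Finally, $F_t\le F^0_t\le\Phi_{t^-}$. \eop

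\head{Lemma 2} ECA returns a $(U,\lambda)$-emulator with at most $3\nu$ nodes and at most $3\mu+2b^{16}\nu$ arcs. It takes $(\mu+\nu)\,b^{O(1)}\log(\mu+\nu)$ operations.

\pf We use one observation repeatedly. If $t$ is a witness for $F_rd_j(r,x)$ at $x$, then $(r,t)$ is violated, because $D_\lambda(r,t)\le d_j(r,x)\dist_H(x,t^-)$. The same $t$ is a witness for every source whose offer at $(x,j)$ is no larger. Fewer than $K$ sources can have this property, so Proposition 1(ii) gives:
\begin{quote}
$(*)$\quad If the offer of $r$ at $(x,j)$ is unsafe, then fewer than $K$ sources have an offer there that is at most that of $r$, and $r$ is listed at $(x,j)$.
\end{quote}

\emph{Size and cost.} Let $\rho(x)$ be a source attaining $\Lambda_x$. The pair $(\rho(x),t)$ is violated for each $t\in R(x)$, so $|R(x)|\le\Delta$. Thus each node is found in at most $\Delta$ searches of step 2, and a safety test takes $O(\Delta)$ operations. At most $K\lambda\mu$ candidates are examined in (c). The bound on the cost follows.

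There are at most $2\nu+2k\le3\nu$ nodes. There are at most $3\mu$ arcs of kind (a), $2K\lambda\nu$ of kind (b), and $3k$ of kind (d).

Fix $y$, and consider an arc $\inn(r)\to\hi(y)$ of kind (c), arising from $(x,j)$ and $a=(x,y)$. Let $t$ be a witness for $\Lambda_xa$ at $y$, and let $t'$ be a witness for $F_rd_j(r,x)$ at $x$. Since $\Lambda_y\le\Lambda_xa$, we have $t\in R(y)$. Both $t$ and $t'$ are witnesses for $\Lambda_x$ at $x$. Hence the three pairs
\[
(\rho(x),t),\qquad(\rho(x),t'),\qquad(r,t')
\]
are violated. Given $y$, there are at most $\Delta$ choices for $t$, then $K$ for $\rho(x)$, then $\Delta$ for $t'$, and then $K$ for $r$. So at most $K^2\Delta^2=b^{16}$ arcs of kind (c) enter $\hi(y)$, whatever the in-degree of $y$. The bound on the number of arcs follows.

\emph{Calibration.} The labels of step 4 are feasible on all arcs entering $\lo$, $\hi$ and $\out$ nodes, by their definitions. Every arc that enters the $\hi$ copy from outside delivers a safe path, and safety is preserved along arcs. Hence the label of $\hi(t^-)$ is safe at $t^-$, and so it is at least $F_t$. This is feasibility on the remaining arcs $\hi(t^-)\to\inn(t)$.

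\emph{Distances.} Let $r=r_0,r_1,\dots,r_q$ be a route of finite weight with $q\le\lambda$. We show by induction on $q$ that the output contains a walk from $\inn(r)$ to $\out(r_q)$ that is at most this weight. All nodes used below are reachable from $\inn(r)$, so none of them was deleted. For $q=0$, use the arc $\inn(r)\to\out(r)$.

Let $q\ge1$. Note that $d_{i-1}(r,r_i^-)$ is at most the weight of the first $i$ steps. If the offer of $r$ at $(r_q^-,q-1)$ is unsafe, then $r$ is listed there by $(*)$, and the walk $\inn(r)\to\lo(r_q^-)\to\out(r_q)$ suffices.

Otherwise, let $j\ge0$ be least such that the offer of $r$ at $(r_{j+1}^-,j)$ is safe. Then $r$ is listed at $(r_j^+,j)$. For $j=0$, this is because no other source reaches that node. For $j\ge1$, all offers at $(r_j^+,j)$ equal those at $(r_j^-,j-1)$. There the offer of $r$ is unsafe, so the count in $(*)$ applies.

Let $r_j^+=x_0,x_1,\dots,x_p=r_{j+1}^-$ be a least walk in $H$, and let $g$ be least such that the offer of $r$ at $(x_g,j)$ is safe. We reach $\hi(x_g)$ from $\inn(r)$ as follows. If $g=0$, use the arc of kind (b). If $g\ge1$, put $x=x_{g-1}$, and let $a$ be the arc of the walk from $x$ to $x_g$. There are two cases.
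\begin{itemize}
\item If $\Lambda_xa$ is safe at $x_g$, use $\inn(r)\to\lo(x_0)\to\dots\to\lo(x)\to\hi(x_g)$.
\item Suppose $\Lambda_xa$ is unsafe at $x_g$. The offer of $r$ at $(x,j)$ is unsafe, so $r$ is listed there. Also, $F_rd_j(r,x)a\ge F_rd_j(r,x_g)$ is safe at $x_g$. So there is an arc of kind (c) from $\inn(r)$ to $\hi(x_g)$, carrying at most $d_j(r,x)a$.
\end{itemize}
Continue through $\hi(x_g),\dots,\hi(x_p)$ to $\inn(r_{j+1})$. In every case the walk is at most $d_j(r,x_0)\dist_H(x_0,x_p)$, which is at most the weight of the first $j+1$ steps. Apply the induction hypothesis to the rest of the route. \eop

\head{Lemma 3} If $f$ is conservative, no check in CA fails.

\pf Step 1 is covered by Proposition 3. In step 4 we have $\lambda>\Delta$, the vector $F$ is $\lambda$-sparse on $U$, and $F_t\le\Phi_{t^-}$.

Fix a node $y$. Choose a node $x$ and a walk $W$ from $x$ to $y$ in $H\cup U$ that minimize $L_xW$ and, subject to that, the number of links. Since $f$ is conservative, this choice exists and the links $t_1,\dots,t_q$ of $W$ are distinct. Let $W_i$ be the part of $W$ before $t_i$. Then
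\[
L_xW_i<F_{t_i}\qquad(1\le i\le q),
\]
for otherwise starting at $t_i^+$ would be as good and would use fewer links.

Suppose $q\ge1$. As $W_1$ is a walk of $H$, we have $\Phi_xW_1\ge\Phi_{t_1^-}\ge F_{t_1}$, and so $L_x<\Phi_x$. Hence $x=r^+$ and $L_x=F_r$ for some $r\in U$. The pairs $(r,t_i)$ with $i\le\min\{q,\lambda\}$ are therefore violated. Thus $\min\{q,\lambda\}\le\Delta$, which forces $q\le\Delta$. So $\mathrm{Relax}(L,U,\Delta)$ is the minimum over all walks, and it is feasible. \eop

\head{Proof of Theorem 1.} Step 3 of CA is executed at most $5\log b+1\le b$ times. By Lemma 1, $|T\setminus U|\le k/b$ throughout, and in particular $U$ is never empty. Every recursive call thus has at most $k/\beta$ links, and the recursion has depth at most $h$.

By induction on $k$ and Lemmas 1 and 2, every subroutine receives a valid input, and CA either returns a potential or fails a check. By Lemma 3, a failed check proves that $f$ is not conservative. If no check fails, every strong component has a potential. Each closed path lies in one component, so $f$ is then conservative. Step 2 of FEMBFA gives each vertex a least path, by induction along the topological order. Each nonempty final path is the final path of a vertex settled earlier, followed by one road. Hence the output is a shortest path tree.

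It remains to count operations. By Lemma 2, a call with $\nu$ nodes and $\mu$ arcs makes calls with at most $13h\nu$ nodes and at most $13h(\mu+b^{16}\nu)$ arcs. If the first call for a component has $\nu_0$ nodes and $\mu_0$ arcs, then a call at depth $i$ has
\[
\nu\le(13h)^i\nu_0,\qquad \mu\le(13h)^i(\mu_0+i\,b^{16}\nu_0).
\]
In particular, all sizes are polynomial in $n$.

By Lemma 1, each execution of SPA makes at most two attempts in expectation, conditionally on the past. So a call of CA makes $O(\log b)$ recursive calls in expectation. Since $\lambda\le2\Delta$, its own expected work is $(\mu+\nu)b^{O(1)}$. Summing over the depths $i\le h$, the expected total is at most
\[
(\mu_0+\nu_0)\,b^{O(1)}\,\bigl(O(h\log b)\bigr)^h .
\]
Here $h\log b=O(\log n)$, and both $\log b$ and $h\log\log n$ are $O(\sqrt{\log n\log\log n})$. The quantities $\mu_0+\nu_0$ add up to $O(m)$ over the components, and the rest of FEMBFA takes $O(m\log n)$ operations. \eop

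\medskip
We now show that Definition 1 cannot be weakened in the way that SOP weakens OP. Call $f$ \emph{weakly bilateral} if no paths $Q,Q'$ with the same ends satisfy both $f(AQB)<f(AQ'B)$ and $f(A'QB')>f(A'Q'B')$ for some $A,B,A',B'$. The construction hides a Hamiltonian path two vertices at a time, an idea taken from Atalig et al.\ \cite{Ata}.

\head{Theorem 2} Let $n=2q+1$. Suppose a randomized algorithm accesses $f$ only by evaluation, and always solves GSSSP on the complete directed graph with $n$ vertices when $f$ is conservative, SOP and weakly bilateral. Then on some such $f$ it makes $\Omega(n^3)$ evaluations in expectation.

\pf Choose a uniformly random order $s=v_0,v_1,\dots,v_{2q}$, and let $\Pi_i$ be the path $v_0,\dots,v_i$. Give $\Pi_{2j}$ the value $-2j$. Give each extension of $\Pi_{2j}$ by one road to a new vertex the value $-2j-1$. Give all other paths the value $1$.

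A path that repeats a vertex has the largest value $1$, so $f$ is conservative. The unique least path to $v_i$ is $\Pi_i$, and every proper extension of any other path to $v_i$ has value $1$. Hence $f$ is SOP. Two nonempty paths $Q,Q'$ from $v_i$ with the same end can be distinguished only when $A=\Pi_i$, and then SOP excludes opposite outcomes. If $Q$ is empty and $Q'$ is not, then $f(AQ'B)=1$ for all $A$ and $B$. So $f$ is weakly bilateral.

A correct answer reveals the whole order. Once $\Pi_{2j}$ is known, an evaluation can be answered from known data unless its path continues $\Pi_{2j}$ by at least two vertices. In that case, test whether these are $v_{2j+1},v_{2j+2}$. If not, the value is $1$. If so, increase $j$ and repeat. Each evaluation is thus simulated with at most one failed test.

At stage $j$ the next pair is uniform among $c_j=(2q-2j)(2q-2j-1)$ candidates. Identifying it takes at least $(c_j-1)/2$ failed tests in expectation. The sum over $0\le j<q$ is $\Omega(n^3)$. \eop

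\section{Applications}

\head{Example 1} Let $\mathcal S$ be a linearly ordered cancellative monoid, so that $x<y$ implies $xz<yz$ and $zx<zy$. Give each road a weight in $\mathcal S$, and let $f(P)$ be the product of the weights along $P$. Then $f$ is BOP. It is conservative exactly when no closed path has weight below the identity, although single roads may have such weights. If every stored path keeps its weight, a concatenation costs one multiplication.

By Theorem 1, shortest paths from a source can be found, or a negative cycle detected, with $m^{1+o(1)}$ expected multiplications and comparisons in $\mathcal S$. This covers all groups with a two-sided invariant linear order. It also covers ordered monoids that embed in no group (Chehata \cite{Cheh}), where reweighted edges cannot be formed even formally. For $\mathcal S=(\mathbb R,+)$ it gives the bound of \cite{HLLZ} without subtraction.

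\head{Example 2} Let each road transform a quantity $x$ by a nonconstant real polynomial with positive leading coefficient. A path acts by composition. Rank two paths by their outputs for all sufficiently large $x$. This is a case of Example 1, in which maps such as $x/2$ and $x-1$ play the part of negative weights.

No commutative weights produce this order in general. Two cycles at $s$ that act as $x+1$ and $2x$ give $2x+2$ in one order and $2x+1$ in the other, whereas commutative weights would tie. The bound counts compositions and comparisons, not the cost of writing out coefficients.

\head{Example 3} Suppose the roads have unknown real weights, and an oracle only compares two $s$--$t$ walks, as in \cite{CA}. Delete the vertices that cannot reach $t$. Two paths from $u$ to $v$ can then be compared by attaching fixed paths from $s$ to $u$ and from $v$ to $t$. Theorem 1 finds a shortest $s$--$t$ path, or detects a negative cycle in the remaining graph, with $m^{1+o(1)}$ expected comparisons. The bound given in \cite[Theorem E.10]{CA} is $O(n^3)$, though with shorter walks.

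\head{Remark 2} In the commutative setting of Example 3, one could instead try to simulate an algorithm for real weights by writing numbers as formal differences of closed paths. That requires reordering the terms of a sum, which Examples 1 and 2 do not allow. FEMBFA treats all three examples alike.

\section{Concluding remarks}

This paper has established three things.

1. For bilaterally order-preserving functionals, the $O(mn)$ evaluations of the extended Moore--Bellman--Ford algorithm can be replaced by $m^{1+o(1)}$ expected operations.

2. The almost-linear bound for negative weights therefore needs neither subtraction nor commutativity. It holds over every linearly ordered cancellative monoid.

3. When the functional is accessed by evaluation, strictness is necessary: the weak form of the hypothesis requires $\Omega(n^3)$ evaluations on complete graphs.

Three questions remain. The only random step is the choice of $S$ in SPA, and we do not know how to make it deterministic. We also do not know whether the same bound can be reached by comparing only paths with $O(n)$ roads. Finally, Theorem 2 does not cover algorithms that may compare arbitrary products in a non-cancellative ordered monoid, so that case is open.

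\end{document}
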